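# On the edges and the dimension of $\mathbf K^\Delta$

Claude

*Autonomous unpublished manuscript*

For a pointed polyhedron $\mathbf K\subset\mathbf R^n$ given by linear inequalities with integer data, $\mathbf K^\Delta$ denotes the convex hull of its extreme points. Chung, Murty and Chang showed, using a degenerate system, that nonadjacency on $\mathbf K^\Delta$ is strongly NP-complete. They also found the dimension of $\mathbf K^\Delta$ for nondegenerate systems. We strengthen both results.

Nonadjacency remains NP-complete when the system is nondegenerate, its entries are bounded by a constant, and the face lattice of $\mathbf K$ and the two points depend on $n$ alone. It can be decided in polynomial time when the recession cone has fixed dimension $r$. The exponent is $r+O(1)$, and under the strong exponential time hypothesis it cannot be less than $r$ for general systems with $r\ge2$.

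We extend the dimension formula to degenerate systems as a pair of sharp bounds, and we characterize the equations that hold on $\mathbf K^\Delta$. Even for nondegenerate systems, deciding whether $\dim\mathbf K^\Delta=n$ is strongly NP-complete, and no polynomial algorithm approximates the dimension within a computable factor $o(n)$ unless FPT = W[1].

*Keywords.* Unbounded polyhedron, extreme points, adjacency, degeneracy, affine hull, recession cone, hardness of approximation.

## 1. Introduction

Let $\mathbf K\subset\mathbf R^n$ be the solution set of

$$Dx\ge d,\tag{1}$$

where $D$ and $d$ are integral and have $m$ rows. We assume throughout that $\mathbf K$ has an extreme point, so that $D$ has rank $n$. We study the convex hull $\mathbf K^\Delta$ of the extreme points, and write $\delta$ for its dimension.

Let $I(x)$ be the set of constraints tight at $x$, and let $J$ be the set of those tight at every extreme point. Put

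$$g=n-\operatorname{rank}\{D_{i.}:i\in J\},\qquad \sigma=\max_v|I(v)|-n,\qquad r=\dim\{\xi:D\xi\ge0\},$$

where $D_{i.}$ is the $i$th row of $D$ and $v$ ranges over the extreme points. The system is *nondegenerate* if $\sigma=0$. The length of an input in bits is $L$. The earlier results closest to ours are the following.

(1) *Adjacency.* Chung, Murty and Chang [4] showed by an example that the face lattice of $\mathbf K$ does not determine that of $\mathbf K^\Delta$. From Papadimitriou's theorem on the travelling salesman polytope [15], they deduced that nonadjacency on $\mathbf K^\Delta$ is strongly NP-complete. Their polyhedron is a degenerate flow polyhedron, and the instance is encoded in the choice of the two points. Matsui [14] proved the analogous result for convex hulls of the 0–1 solutions of certain linear equations.

(2) *Optimization and enumeration.* Finding an optimal extreme point is strongly NP-hard [7], and is polynomial for fixed $n$; see the survey [11]. Deciding whether a list of extreme points is complete is also hard [12], even when all of them are 0–1 vectors [3]. This last hardness depends on degeneracy, since the extreme points of a nondegenerate system can be listed in output-polynomial time [1]. Eppstein and Löffler [6] list them in polynomial time whenever the bounded faces have bounded dimension.

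(3) *Dimension.* Theorems 3 and 4 of [4] say that $\delta=g$ when $\sigma=0$. An example there shows that this can fail under degeneracy, and the description of the equations of $\mathbf K^\Delta$ in that case is left open. Lemma 2 of [4] states that testing $i\notin J$ is NP-complete for general systems. Comparing $\mathbf K$ with its face on constraint $i$ turns this into a Turing reduction to the computation of $\delta$. That reduction does not cover nondegenerate systems or approximation.

Our results are as follows.

(a) Nonadjacency is NP-complete for nondegenerate systems with bounded entries, even when the face lattice *and the pair of points* are the same for all instances of a given dimension (Theorem 1). This contains both of the conclusions of [4] in item (1).

(b) For fixed $r$, the polytope $\mathbf K^\Delta$ has an explicit linear description of polynomial size with auxiliary variables. Optimization, separation, adjacency and dimension all take time $(m+1)^rL^{O(1)}$ (Theorem 2). For adjacency in general systems, the exponent is optimal up to an additive constant under the strong exponential time hypothesis (Theorem 3).

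(c) Every system with at least two extreme points satisfies

$$1+\left\lceil\frac{g-1}{\sigma+1}\right\rceil\le\delta\le g$$

(Theorem 4). The formula of [4] is the case $\sigma=0$. For $g=n$ and each $\sigma\le n-2$, every value in this range occurs within a single combinatorial type (Theorem 7). Theorem 5 describes the equations of $\mathbf K^\Delta$ exactly, with or without degeneracy.

(d) For nondegenerate systems and fixed $0<\varepsilon<1$, it is strongly NP-hard to distinguish $\delta=n$ from $\delta\le n^\varepsilon$. No computable approximation factor $o(n)$ is possible in polynomial time unless FPT = W[1] (Theorem 6). The factor $\max\{1,\varepsilon n\}$ is attainable (Corollary 1).

When we call a problem complete for a restricted class of inputs, we mean that the general problem belongs to the complexity class and that the reduction produces only inputs of the restricted kind.

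## 2. Results on the faces of $\mathbf K^\Delta$

For a set $I$ of constraints, let $\mathbf F(I)$ be the face of $\mathbf K$ on which all of them are tight. We use two standard facts about a nondegenerate system.

- Its nonempty faces correspond one to one, reversing inclusion, to the sets $I$ contained in $I(v)$ for some extreme point $v$.
- Exactly $n-e$ constraints are tight in the relative interior of a face of dimension $e$. In particular, $\dim\mathbf K=n$.

Our main construction tilts the facets of a product of small polyhedra. The tilt is too slight to change the face lattice of $\mathbf K$, but it encodes a system of equations in a face of $\mathbf K^\Delta$. Two of its ingredients come from work on norm maximization: Rohn [18] uses matrices with a dominant diagonal, and Knauer, König and Werner [13] represent discrete choices by points on a convex curve.

Let $S_1,\dots,S_\nu$ be sets of integers in $[-N,N]$, each with at least two elements. Let $A$ be an integer matrix with $\nu$ columns, and put

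$$X=\{x\in S_1\times\dots\times S_\nu:Ax=0\}.$$

Let $G=A^{\mathrm T}A$, and let $\|G\|$ be its largest absolute row sum. Choose an integer $\lambda\ge\max\{6,4N\|G\|\}$, and abbreviate $w=x-Gx/\lambda$. Let $\mathbf P$ be the set of $(x,y,z)\in\mathbf R^{3\nu}$ satisfying, for $i=1$ to $\nu$,

$$\begin{aligned}
&\min S_i\le x_i\le\max S_i,\\
&y_i\ge(a+b)x_i-ab &&\text{for consecutive elements }a<b\text{ of }S_i,\\
&z_i\ge2aw_i-a^2&&\text{for }a\in S_i.
\end{aligned}\tag{2}$$

We call these the *bounds*, *chords* and *tangents* of block $i$. Multiplying the tangents by $\lambda$ makes the data integral.

Let $T_i$ consist of $S_i$ and the midpoints of consecutive elements of $S_i$. Put $\Psi=\sum_i(y_i-z_i)$. For $x\in X$, let $\hat x$ be the point $(x,y,z)$ with $y_i=z_i=x_i^2$ for all $i$.

**Lemma 1.** (i) *System (2) is nondegenerate. Its extreme points $p(\theta)$ are indexed by $\theta\in T_1\times\dots\times T_\nu$, and the constraints of block $i$ tight at $p(\theta)$ depend only on $\theta_i$. Hence the face lattice of $\mathbf P$ is the same as for $A=0$.*

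(ii) *The points $\hat x$, $x\in X$, are extreme points with $\Psi=0$. Every other extreme point has $\Psi\ge1/\lambda$. Hence $\operatorname{conv}\{\hat x:x\in X\}$ is a face of $\mathbf P^\Delta$.*

**Proof.** (i) Within the bounds we have $|w_i-x_i|\le N\|G\|/\lambda\le\frac14$. The right side of a chord equals $x_i^2+(x_i-a)(b-x_i)$, so it is largest exactly when $a\le x_i\le b$. The right side of a tangent equals $w_i^2-(w_i-a)^2$, so it is largest exactly when $a$ is nearest to $w_i$.

Consider block $i$ at a feasible point. At most two of its bounds and chords are tight, and two are tight only if $x_i\in S_i$. At most two tangents are tight, and two are tight only if $w_i$ is a midpoint. A midpoint has distance at least $\frac12$ from $S_i$, so these two events exclude each other. Thus each block has at most three tight constraints, which proves nondegeneracy.

At an extreme point each block has exactly three. Then $y$ and $z$ take their smallest feasible values, and for some $\theta\in\prod_iT_i$,

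$$x_i=\begin{cases}\theta_i,&\text{if }\theta_i\in S_i,\\ \theta_i+(Gx)_i/\lambda,&\text{if }\theta_i\text{ is a midpoint.}\end{cases}\tag{3}$$

Conversely, fix $\theta$. The right side of (3) is a contraction of $\mathbf R^\nu$ in the maximum norm, and it maps the box defined by the bounds into itself. So (3) has a unique solution $x$, which lies in the box. Complete it with the smallest feasible $y$ and $z$ to obtain $p(\theta)$.

Both $x_i$ and $w_i$ are within $\frac14$ of $\theta_i$. If $\theta_i\in S_i$, the tight constraints of block $i$ are therefore the tangent for $\theta_i$ and the two bounds or chords involving $\theta_i$. If $\theta_i$ is the midpoint of $a$ and $b$, they are the chord and the two tangents for $a$ and $b$. Read as equations, these constraints imply (3) and determine $y$ and $z$. Hence $p(\theta)$ is an extreme point, and its set of tight constraints does not depend on $A$.

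(ii) The eigenvalues of $G/\lambda$ lie in $[0,1]$. So at an extreme point

$$\sum_iz_i\le w^{\mathrm T}w=x^{\mathrm T}(\mathrm{Id}-G/\lambda)^2x\le x^{\mathrm T}x-\|Ax\|_2^2/\lambda,$$

and therefore

$$\Psi\ge\sum_i(y_i-x_i^2)+\|Ax\|_2^2/\lambda.\tag{4}$$

If $\theta_i\in S_i$, then $y_i-x_i^2=0$. If $\theta_i$ is the midpoint of $a$ and $b$, then

$$y_i-x_i^2=(x_i-a)(b-x_i)\ge\tfrac14-\tfrac1{16}>1/\lambda.$$

If no $\theta_i$ is a midpoint, then $x=\theta$ is integral, and $\|Ax\|_2^2\ge1$ unless $x\in X$. Thus (4) gives $\Psi\ge1/\lambda$ unless $\theta\in X$. For $\theta\in X$ we have $w=x=\theta$, so $p(\theta)=\hat\theta$ and $\Psi=0$. □

Let $\mathbf V=\{(x,z)\in\mathbf R^2:-1\le x\le1,\ z\ge|x|\}$, and let $\mathbf 1$ denote a vector of ones.

**Theorem 1.** *Nonadjacency on $\mathbf K^\Delta$ of two extreme points of $\mathbf K$ is NP-complete for inputs satisfying all of the following conditions.*

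(i) *System (1) is nondegenerate, $n=2\nu$ and $m=2n$.*

(ii) *All entries of $D$ and $d$ have absolute value at most $192$.*

(iii) *$\mathbf K$ is combinatorially equivalent to the product $\mathbf V^\nu$.*

(iv) *The two points are $(\mathbf 1,\mathbf 1)$ and $(-\mathbf 1,\mathbf 1)$ in $\mathbf R^\nu\times\mathbf R^\nu$, and the equivalence maps them to the same two points of $\mathbf V^\nu$.*

**Proof.** Two extreme points are nonadjacent iff their segment meets the convex hull of at most $n+1$ other extreme points. So the problem is in NP.

We reduce from exact cover by triples, which is NP-complete when no element lies in more than three triples [8, problem SP2]. As in [14], we use linear equations whose 0–1 solutions come in complementary pairs. Let the elements be $1,\dots,q$, and let element $e$ lie in $\deg e$ triples. We may assume $\deg e\ge1$. Take a variable $u_T$ for each triple $T$ and variables $\alpha_e,\beta_e$ for each element $e$. Let $A$ be the matrix of the homogeneous system

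$$\begin{aligned}
&\sum_{T\ni e}u_T=\alpha_e+(\deg e-1)\beta_e,&&e=1\text{ to }q,\\
&\alpha_e=\alpha_{e+1},\quad\beta_e=\beta_{e+1},&&e=1\text{ to }q-1.
\end{aligned}\tag{5}$$

In a 0–1 solution, all the pairs $(\alpha_e,\beta_e)$ are equal. The value $(0,0)$ forces $u=0$, and $(1,1)$ forces $u=\mathbf 1$. For the value $(1,0)$, system (5) says that $u$ is an exact cover. For $(0,1)$, it says that $\mathbf 1-u$ is an exact cover.

Take every $S_i=\{-1,1\}$. Since $A\mathbf 1=0$, replacing 0 by $-1$ maps the 0–1 solutions bijectively onto $X$. Thus $X=-X$ contains $\pm\mathbf 1$, and it contains another point iff an exact cover exists.

The absolute row sums of $A$ are at most 6, and its absolute column sums are at most 4. Hence $\|G\|\le24$, and we take $\lambda=96$. The chords read $y_i\ge1$, so $\mathbf P$ is the product of $[1,\infty)^\nu$ and the polyhedron $\mathbf K$ given by

$$-1\le x_i\le1,\qquad 96z_i\ge\pm2\bigl(96x_i-(Gx)_i\bigr)-96,\qquad i=1\text{ to }\nu.$$

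For $G=0$, the map $z_i\mapsto(z_i+1)/2$ takes this polyhedron onto $\mathbf V^\nu$. Conditions (i)–(iv) now follow from Lemma 1(i) and inspection of the coefficients.

By Lemma 1(ii), $(\operatorname{conv}X)\times\{\mathbf 1\}$ is a face of $\mathbf K^\Delta$. If $X=\{\pm\mathbf 1\}$, this face is an edge joining the two given points. If $X$ contains another point $x$, their midpoint is also the midpoint of $(x,\mathbf 1)$ and $(-x,\mathbf 1)$, so they are nonadjacent. □

The recession cones in Theorem 1 have large dimension. We show next that this cannot be avoided unless P = NP. Let $\mathcal B$ be the family of sets $I$ with $|I|\le r$ for which $\mathbf F(I)$ is nonempty and bounded. It has at most $(m+1)^r$ members.

**Lemma 2.** *$\mathbf K^\Delta$ is the convex hull of the faces $\mathbf F(I)$, $I\in\mathcal B$.*

**Proof.** Every bounded face lies in $\mathbf K^\Delta$. Conversely, let $v$ be an extreme point. For $I\subset I(v)$, the recession cone of $\mathbf F(I)$ is

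$$\{\xi:D\xi\ge0,\ D_{i.}\xi=0\text{ for }i\in I\}.$$

Suppose it contains some $\xi\ne0$. The rows in $I(v)$ have rank $n$, so $D_{i.}\xi\ne0$ for some $i\in I(v)$. Adding $i$ to $I$ lowers the dimension of the cone. Starting with $I=\emptyset$, we reach a bounded face containing $v$ in at most $r$ steps. □

For fixed $r$, the next theorem supplies a linear description of the kind sought in [4, Section 2], provided auxiliary variables are allowed. For fixed $r$ it also solves the separation problem of [4, Section 1].

**Theorem 2.** *A point $x$ belongs to $\mathbf K^\Delta$ iff there are vectors $x^I$ and numbers $\mu_I\ge0$, $I\in\mathcal B$, with*

$$x=\sum_Ix^I,\qquad\sum_I\mu_I=1,\qquad Dx^I\ge\mu_Id,\qquad D_{i.}x^I=\mu_Id_i\quad(i\in I).\tag{6}$$

*Linear optimization over $\mathbf K^\Delta$, separation, adjacency testing, and computation of its affine hull can each be done in time $(m+1)^rL^{O(1)}$. The implied constant does not depend on $r$.*

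**Proof.** System (6) is Balas's description [2] of the convex hull of a union of polytopes. If $\mu_I>0$, it says that $x^I/\mu_I\in\mathbf F(I)$. If $\mu_I=0$, boundedness forces $x^I=0$. So the first statement follows from Lemma 2.

Linear programming finds $r$ and tests membership in $\mathcal B$. Solving one linear program over each $\mathbf F(I)$, $I\in\mathcal B$, then gives an optimal extreme point in the stated time.

For the other tasks we use this procedure as an oracle, $L^{O(1)}$ times. For a rational polytope with a known bound on the encoding length of its extreme points or of its inequalities, exact optimization and exact separation reduce to each other in oracle-polynomial time [9, Theorem 6.4.9]. The extreme points of $\mathbf K$ have length $L^{O(1)}$, so this settles separation.

For distinct extreme points $u,v$, put $\mathbf Q=\mathbf K^\Delta\cap(u+v-\mathbf K^\Delta)$. This polytope lies in the smallest face of $\mathbf K^\Delta$ containing $(u+v)/2$, and it contains a neighbourhood of that point in the face. Thus $u$ and $v$ are adjacent iff $\mathbf Q$ lies on the line through them. Two separations over $\mathbf K^\Delta$ give one over $\mathbf Q$, so we can optimize over $\mathbf Q$. It suffices to maximize and minimize $n-1$ independent linear functions vanishing on $u-v$.

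For the affine hull, start with one extreme point. Compute equations for the affine hull of the points found so far, and maximize and minimize their left sides over $\mathbf K^\Delta$. Either all the equations are valid, or we find an extreme point that raises the dimension. There are at most $n+1$ rounds. □

The *strong exponential time hypothesis* (SETH; see [10]) asserts that for every $\varepsilon>0$ there is a $k$ such that $k$-SAT on $\nu$ variables cannot be solved in time $O(2^{(1-\varepsilon)\nu})$. The next proof uses the familiar device of splitting the variables into groups, as in [17]. Its systems may be degenerate.

**Theorem 3.** *Assume SETH, and fix $r\ge2$ and $\varepsilon>0$. Adjacency on $\mathbf K^\Delta$ cannot be decided in time $O(L^{r-\varepsilon})$ for all systems whose recession cone has dimension $r$.*

**Proof.** We may assume $\varepsilon\le1$. Let $\psi$ be a $k$-SAT formula in $x_1,\dots,x_\nu$, where $\nu\ge r$, with true and false represented by $1$ and $-1$. After one evaluation we may assume that $\mathbf 1$ does not satisfy $\psi$.

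Introduce a variable $x_0$. For each clause $C$ of $\psi$ and each $j=1$ to $\nu$, form the clause $C\vee x_j\vee\neg x_0$, and also the clause obtained from it by negating every literal. Let $X$ be the solution set of the new clauses. Then $X=-X$, and $(1,x)\in X$ iff $x=\mathbf 1$ or $x$ satisfies $\psi$. So $X$ contains $\pm\mathbf 1$, and it contains another point iff $\psi$ is satisfiable.

Partition $\{0,\dots,\nu\}$ into $r$ nonempty groups $B_1,\dots,B_r$ of nearly equal size. Define $\mathbf K$ by the following constraints:

- the bounds $-1\le x_j\le1$;
- for each new clause, with $p$ literals say, the inequality that their sum is at least $2-p$, where $\neg x_j$ is read as $-x_j$;
- the inequalities $z_i\ge\sum_{j\in B_i}\eta_jx_j$, for $i=1$ to $r$ and all $\eta\in\{-1,1\}^{B_i}$.

The recession cone is the nonnegative orthant in $z$, of dimension $r$. At an extreme point, $z_i=\sum_{j\in B_i}|x_j|$. Hence $\sum_iz_i\le\nu+1$ is valid on $\mathbf K^\Delta$, and it defines the face $(\operatorname{conv}X)\times\{(|B_1|,\dots,|B_r|)\}$. As in Theorem 1, the extreme points over $\pm\mathbf 1$ are adjacent iff $\psi$ is unsatisfiable.

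For fixed $k$, the system can be written down in time $2^{\nu/r}\nu^{O(1)}$. The supposed algorithm would therefore solve $k$-SAT in time $2^{(1-\varepsilon/r)\nu}\nu^{O(1)}$ for every $k$, contrary to SETH. □

## 3. On the dimension and the equations of $\mathbf K^\Delta$

The smallest face of $\mathbf K$ containing all the extreme points is $\mathbf F(J)$, and its dimension is $g$. The difference $g-\delta$ counts the independent equations of $\mathbf K^\Delta$ beyond those obtained by reading the constraints in $J$ as equations. We first bound this difference and describe the equations. We then show that $\delta$ is hard to compute even when the difference is zero.

The dimension of a finite set means that of its affine hull, and the empty set has dimension $-1$. If $\mathbf K$ has only one extreme point, then $\delta=g=0$.

### The results

The following proof uses the connectedness of the graph of bounded edges, as does that of [4, Theorem 3]. It keeps count of the constraints released along each edge.

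**Theorem 4.** *If $\mathbf K$ has at least two extreme points, then*

$$1+\left\lceil\frac{g-1}{\sigma+1}\right\rceil\le\delta\le g.\tag{7}$$

**Proof.** The upper bound follows from $\mathbf K^\Delta\subset\mathbf F(J)$.

For the lower bound we choose extreme points $v^0,v^1,\dots$, with $v^0$ arbitrary, and put $J_j=I(v^0)\cap\dots\cap I(v^j)$. If $J_j\ne J$, some extreme point lies outside $\mathbf F(J_j)$. By connectedness, a bounded edge joins an extreme point $u\in\mathbf F(J_j)$ to an extreme point outside $\mathbf F(J_j)$. Take the latter as $v^{j+1}$. Some constraint is tight at $v^0,\dots,v^j$ and slack at $v^{j+1}$, so the chosen points remain affinely independent.

At least $n-1$ constraints are tight along this edge, and at most $n+\sigma$ are tight at $u$. Since $J_j\subset I(u)$,

$$|J_j\setminus J_{j+1}|\le|I(u)\setminus I(v^{j+1})|\le\sigma+1.$$

So each step lowers the rank of the rows in $J_j$ by at most $\sigma+1$. In the first step $u=v^0$, and $J_1$ is the set of constraints tight along an edge. That step lowers the rank from $n$ to exactly $n-1$.

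The process stops with $J_h=J$ for some $h$ with $1\le h\le\delta$. Hence $g\le1+(h-1)(\sigma+1)$, which gives (7). □

To describe the equations, we associate two objects with each nonempty face $\mathbf F(I)$. The first is the linear span $E(I)\subset\mathbf R^{n+1}$ of the rows $(D_{i.},d_i)$ of all constraints that are tight throughout $\mathbf F(I)$.

For the second, let $a$ be the sum of the rows of $D$. Then $a\xi>0$ for every nonzero recession direction $\xi$. Order points lexicographically by $(ax,x_1,\dots,x_n)$. Each nonempty $\mathbf F(I)$ has a least point $v(I)$, which is an extreme point. Put

$$W_j=\{v(I):|I|\le j,\ \mathbf F(I)\ne\emptyset\}.$$

Both $E(I)$ and $v(I)$ can be found by linear programming.

Representing extreme points as minima of faces cut out by few constraints is the idea of Eppstein and Löffler [6, Lemma 2], and polynomial solvability for fixed $\delta$ already follows from their work. Part (ii) below adapts their idea to affine dimension, with a direct proof.

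**Theorem 5.** *The following hold whether or not (1) is degenerate.*

(i) *An equation $cx=\gamma$ holds on $\mathbf K^\Delta$ iff $(c,\gamma)$ belongs to $E=\bigcap_{I\in\mathcal B}E(I)$. Consequently $\delta=n-\dim E$.*

(ii) *The dimension $\delta$ is the least $j\ge0$ with $\dim W_{j+1}\le j$, and $\mathbf K^\Delta$ has the same affine hull as $W_\delta$. This hull can be computed in time $(m+1)^{\delta+1}L^{O(1)}$ without knowing $\delta$ beforehand.*

**Proof.** (i) The affine hull of $\mathbf F(I)$ is defined by the constraints tight throughout it. So $E(I)$ is the space of equations valid on $\mathbf F(I)$, and Lemma 2 gives the first statement. The equations valid on a nonempty affine space of dimension $\delta$ form a space of dimension $n-\delta$.

(ii) We use the following fact. If an extreme point $v$ of a face is not its least point, then $v$ has a smaller neighbour in that face. Indeed, the face lies in $v$ plus the cone of its edge directions at $v$, so one of these edges is lexicographically decreasing. This edge is bounded, since $ax$ increases along unbounded edges.

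Suppose $\dim W_{j+1}\le j$, and let $H$ be the affine hull of $W_{j+1}$. We claim that $H$ contains every extreme point. Otherwise, let $v$ be the least extreme point outside $H$. For $I\subset I(v)$, let $U(I)$ be the set of neighbours of $v$ on $\mathbf K$ that are smaller than $v$ and lie in $\mathbf F(I)$. Then $U(\emptyset)\subset H$, so $\dim U(\emptyset)\le j$.

If $u\in U(I)$, choose $i\in I(v)\setminus I(u)$. The set $U(I\cup\{i\})$ lies in $U(I)$ and in a hyperplane missing $u$, so it has smaller dimension. After at most $j+1$ such steps, $U(I)=\emptyset$. By the fact above, $v=v(I)\in W_{j+1}$, a contradiction.

Thus $\dim W_{j+1}\le j$ implies $\delta\le j$, and the inequality clearly holds for $j=\delta$. If $\delta\ge1$, its failure for $j=\delta-1$ gives $\dim W_\delta=\delta$. If $\delta=0$, the latter is immediate. Computing $W_1,W_2,\dots$ until the inequality holds takes the stated time. □

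We now return to system (2). For $s\ge1$, let $\mathbf P_s$ be the polyhedron in $n=3\nu+s$ variables defined by (2) together with

$$t_1,\dots,t_s\ge0,\qquad t_1+\dots+t_s\ge1-2\lambda\Psi.\tag{8}$$

A single element of $X$ will produce extreme points in all $s$ new directions.

**Lemma 3.** *Suppose every $S_i$ has at least three elements. Then system (2), (8) is nondegenerate. The dimension of $\mathbf P_s^\Delta$ is $n$ if $X\ne\emptyset$, and $3\nu$ if $X=\emptyset$.*

**Proof.** Put $\varphi=1-2\lambda\Psi$. By Lemma 1, $\varphi=1$ at the points $\hat x$, and $\varphi\le-1$ at all other extreme points of $\mathbf P$.

Let $(p,t)\in\mathbf P_s$. Suppose $p$ lies in the relative interior of a face of $\mathbf P$ of dimension $e$, and $t$ has $e'$ positive coordinates. The number of tight constraints is $n-e-e'$, plus one if the last constraint of (8) is tight. It can exceed $n$ only if $p$ is an extreme point with $\varphi(p)=0$. There is no such point, so the system is nondegenerate.

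The same count shows that an extreme point $(p,t)$ with $t\ne0$ has $e=0$ and $\varphi(p)=\sum_lt_l>0$. So $p=\hat x$ for some $x\in X$. Conversely, $(\hat x,t)$ is an extreme point for every $x\in X$ and every coordinate unit vector $t$. Every other extreme point $p$ of $\mathbf P$ gives the extreme point $(p,0)$.

We can now find $J$. A constraint of block $i$ in (2) involves at most two elements of $S_i$. It is slack at $p(\theta)$ when $\theta_i$ is any other element of $S_i$. The last constraint of (8) is slack at $(p(\theta),0)$ when some $\theta_i$ is a midpoint. Hence $J=\emptyset$ if $X\ne\emptyset$, and otherwise $J$ consists of the $s$ constraints $t_l\ge0$. Theorem 4 with $\sigma=0$ completes the proof. □

Recall that DP is the class of intersections of a language in NP with a language in coNP [16]. The $k$-clique problem is NP-complete [8]. Unless FPT = W[1], it has no algorithm with running time $f(k)L^{O(1)}$ for a computable $f$ [5]. To *approximate $\delta$ within a factor $\rho$* means to return a number between $\delta/\rho$ and $\delta$.

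**Theorem 6.** *The following hold for unbounded polyhedra given by nondegenerate systems.*

(i) *Deciding whether $\dim\mathbf K^\Delta=\dim\mathbf K$ is strongly NP-complete. For each fixed $0<\varepsilon<1$, it is strongly NP-hard to distinguish $\delta=n$ from $\delta\le n^\varepsilon$.*

(ii) *Deciding whether $\delta$ equals a given integer is DP-complete.*

(iii) *Suppose FPT $\ne$ W[1]. Then $\delta=n$ cannot be decided in time $f(n)L^{O(1)}$ for any computable $f$. Nor can $\delta$ be approximated in polynomial time within a factor $\rho(n)$, for any computable integer function $\rho\ge1$ with $\rho(n)=o(n)$.*

**Proof.** The statement $\delta\ge j$ is certified by $j+1$ affinely independent extreme points, and $\dim\mathbf K$ can be found by linear programming. This gives membership in NP in (i) and in DP in (ii).

Take a simple graph on the nodes $1,\dots,q$ and an integer $k$. We may assume that $q\ge3$, that $2\le k\le q$, and that there are at least two edges. For $i=1$ to $k$, take a variable $x_i$ with value set $\{1,\dots,q\}$. For $i<j$, take a variable $x_{ij}$ with value set

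$$\{qa+b:(a,b)\text{ is an ordered pair of adjacent nodes}\}.$$

There are $\nu=k(k+1)/2$ variables, each with at least three values. Let $Ax=0$ be the system

$$x_{ij}=qx_i+x_j,\qquad1\le i<j\le k.$$

The map $(a,b)\mapsto qa+b$ is injective on $\{1,\dots,q\}^2$, so $X\ne\emptyset$ iff the graph has a $k$-clique.

Take $N=q^2+q$ and the least admissible $\lambda$. Then all entries of (2), (8) are polynomially bounded in $q$, and the system can be built in time polynomial in $q$ and $s$. By Lemma 3, $\delta=3\nu+s$ if there is a $k$-clique, and $\delta=3\nu$ otherwise.

(i) Take $s=(3\nu)^{\lceil1/\varepsilon\rceil}$, so that $3\nu\le n^\varepsilon$.

(ii) Every language in DP reduces to deciding, for two clique instances, whether the first has answer yes and the second has answer no. Apply the construction with $s=1$ to the first and with $s=2$ to the second, and let $\nu,\nu'$ be the two values of $\nu$. The product of the two polyhedra is nondegenerate, and $\delta$ is additive under products. Its value is $3\nu+3\nu'+1$ exactly when the answers are yes and no.

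(iii) For $s=1$, the number $n$ depends only on $k$, which proves the first statement. For the second, choose the least $n>3\nu$ with $n/\rho(n)>3\nu$, and put $s=n-3\nu$. This $n$ is a computable function of $k$. An approximation within the factor $\rho(n)$ exceeds $3\nu$ iff there is a $k$-clique. It would thus decide the clique problem in time $f(k)q^{O(1)}$. □

The threshold in (iii) cannot be raised.

**Corollary 1.** *For every fixed $\varepsilon>0$, the dimension $\delta$ can be approximated in polynomial time within the factor $\max\{1,\varepsilon n\}$, for all systems (1).*

**Proof.** Put $j=\lceil1/\varepsilon\rceil$. By Theorem 5(ii), the sets $W_1,\dots,W_j$ determine $\min\{\delta,j\}$. Since $\delta\le n$, this number is an approximation of the required quality. □

It remains to show that the gap in (7) cannot be narrowed, even with full knowledge of the face lattice of $\mathbf K$.

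**Theorem 7.** *Let $n\ge2$ and $0\le\sigma\le n-2$. There is a family of combinatorially equivalent $n$-dimensional polyhedra, given by irredundant systems with this value of $\sigma$ and with $g=n$, in which $\delta$ takes every integer value allowed by (7). For $\sigma=n-2$, these are all the values from $2$ to $n$.*

**Proof.** Partition $\{1,\dots,n-1\}$ into $h=\lceil(n-1)/(\sigma+1)\rceil$ nonempty parts, the largest of size $\sigma+1$. Let $B$ be an integer matrix of order $n-1$, with $B_{jl}>0$ if $j$ and $l$ lie in the same part and $B_{jl}=0$ otherwise. Define

$$f_j(x)=\sum_{l=1}^{n-1}B_{jl}\max\{0,x-l\},$$

$$\mathbf K_B=\{(x,y)\in\mathbf R\times\mathbf R^{n-1}:0\le x\le n,\ y_j\ge f_j(x)\text{ for all }j\}.$$

Write one inequality for each linear piece of each $f_j$. Every constraint is the only tight one at some feasible point, so the system is irredundant.

The breakpoints of $f_j$ depend only on the partition. If $B'$ is a second such matrix, with functions $f'$, then $(x,y)\mapsto(x,y-f(x)+f'(x))$ is a bijection from $\mathbf K_B$ to $\mathbf K_{B'}$ that preserves the sets of tight constraints. Hence all the $\mathbf K_B$ are combinatorially equivalent.

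The extreme points are $p^l=(l,f(l))$, $l=0$ to $n$. Exactly $n$ constraints are tight at $p^0$ and at $p^n$. At any other $p^l$, the number is $n-1$ plus the size of the part containing $l$. So $\sigma$ has the prescribed value. Each $f_j$ has a breakpoint strictly between $0$ and $n$, so no constraint is tight at both $p^0$ and $p^n$. Thus $J=\emptyset$ and $g=n$.

Finally, with $B_{.l}$ denoting column $l$ of $B$,

$$p^1-p^0=(1,0),\qquad p^{l+1}-2p^l+p^{l-1}=(0,B_{.l})\quad(1\le l\le n-1).$$

Hence $\delta=1+\operatorname{rank}B$. A positive block of order $b$ can have any rank $k$ with $1\le k\le b$: take the matrix of ones and add 1 to $k-1$ of its diagonal entries. So the rank of $B$ takes every value from $h$ to $n-1$. □

Thus the face lattice of $\mathbf K$ determines $\delta$ for nondegenerate systems, although Theorem 6 shows that this value is hard to extract from the inequalities. For degenerate systems, no exact formula in terms of the face lattice exists, and numerical data such as the spaces $E(I)$ are needed. We do not know whether the lower bound of Theorem 3 also holds for nondegenerate systems.
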